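# Subspace Relaying Achieves the Capacity of the Gaussian Parallel Relay Channel with Many Weak Relays

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the symmetric Gaussian parallel relay channel with bandwidth mismatch, Changiz Rezaei, Oveis Gharan and Khandani proposed the Combined Amplify-and-Decode Forward (CADF) scheme. This paper introduces a *Subspace Amplify-and-Decode Forward (SADF)* scheme, in which the decoded message also selects the subspace that the relays amplify. Its rate is never below that of CADF. We prove that SADF achieves the exact capacity, for every bandwidth ratio, when the end-to-end SNR is bounded and the source SNR is large compared with the SNR of one relay but small compared with the coherent SNR of all relays. These conditions require a large but finite number of relays. Under them, CADF is strictly suboptimal whenever the first hop has more bandwidth or the end-to-end SNR is low. We also obtain the exact minimum energy per bit when the number of relays is sufficiently large relative to the imbalance between the hops.

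## I. Introduction

### A. Motivation

A relay can decode what it hears, which removes its noise but gives up the receive gain of the array. It can instead amplify, which keeps that gain but spends power on noise. The parallel relay channel is the simplest network that must trade one against the other. Many ways of mixing the two operations have been proposed. This paper identifies a regime in which the best mixture can be found and proved optimal among all codes.

### B. History

The channel is due to Schein and Gallager [1], who studied Amplify-and-Forward (AF), Decode-and-Forward (DF), time sharing and bursty AF. Gastpar and Vetterli [2] showed that AF is asymptotically optimal in certain large networks. For hops of unequal bandwidth, Kochman, Khina, Erez and Zamir proposed Rematch-and-Forward [3]. The CADF scheme of [4] improves on it by superimposing a DF message on AF signals in fixed bands.

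For equal bandwidths, Niesen and Diggavi [5] determined the symmetric capacity within 1.8 bits and within a factor of 14. Chern and Özgür [6] treated unequal gains. The capacity per unit energy was approximated in [7]. Converses stronger than the cut-set bound are known for models with digital relay links [8], [9]. The published results that we know of give the exact capacity of the present channel at finite parameters only when DF meets the multiple-access cut.

The closest earlier scheme is that of Parvaresh and Etkin [10]. Their relays decode a binary or ternary first layer that tells them how to amplify a Gaussian second layer. The idea of letting a decoded message steer the amplification is theirs.

### C. Contributions and Relation to Previous Works

We replace the symbol patterns of [10] by uniformly random subspaces, as in unitary modulation [11]. Both hops then carry nearly white Gaussian signals, however unevenly the AF power is placed. This gives a closed-form rate that is at least the CADF rate for all parameters (Theorem 1 and Proposition 1).

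The main result is a matching converse under the three conditions (7) below (Theorem 2). For equal bandwidths, they include the bursty regime of [5], namely $P_r<P_s<M^2P_r$ and $M^2P_sP_r\le1$, with the first two inequalities strengthened by an absolute constant. There the factor of 14 is replaced by an equality, and bursty AF is not optimal.

The converse rests on a dimension-free inequality for arbitrary block relay maps (Theorem 3). Its proof uses a genie with correlated noise, in the manner of Sato [12], and the I-MMSE relation [13].

The constant in (7) is not optimized, and the two-relay capacity is not determined here. In the regime of Theorem 2 the gain over CADF is strict under the conditions of Corollary 1, but small. Section IV shows a gain of a few percent for two relays.

Section II gives the model, Section III the results, and Section IV the example. Theorems 1 and 3 are proved in the appendices.

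### D. Notation

Rates are in nats, and $C(x)=\frac12\ln(1+x)$. The Euclidean or Frobenius norm is $|\cdot|$. For random vectors and matrices, $\langle S,T\rangle=E\operatorname{tr}S^TT$ and $\|S\|^2=\langle S,S\rangle$. The expected nuclear norm is $\|S\|_*$. A partial isometry is a matrix whose singular values are all 0 or 1.

## II. The System Model

We use the model of [3], [4]. A block has $n$ uses of the second hop and $N=\lfloor\rho n\rfloor$ uses of the first. The source maps a uniform message to $X\in\mathbb R^N$, and

$$Y_m=X+Z_m\quad(m=1,\dots,M),\qquad Y=\sum_{m=1}^Mf_m(Y_m)+Z. \tag{1}$$

The noises are independent standard Gaussian vectors. The relay maps $f_m:\mathbb R^N\to\mathbb R^n$ are arbitrary. The power constraints are $\|X\|^2\le NP_s$ and $\|f_m(Y_m)\|^2\le nP_r$. The capacity $C_s$ is measured per use of the second hop. We write

$$P=\rho P_s,\qquad Q=M^2P_r,\qquad \bar\alpha=\min(1,\rho).$$

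Suppose one dimension carries an AF signal of power $q$ and each relay applies the gain $\sqrt b/M$. The end-to-end SNR is then $k(b)q$. Let $G$ be the resulting gain over a single relay observation:

$$k(b)=\frac{b}{1+b/M},\qquad G(q,b)=C\big(k(b)q\big)-C(q). \tag{2}$$

## III. The Bandwidth Mismatch Case

### A. The Subspace Amplify-and-Decode Forward (SADF)

The message is split into a DF part and an AF part. On each hop, the DF part selects an offset vector and an orthonormal frame. The AF signal is sent in the coordinates of that frame. Each relay decodes the DF part, extracts the noisy AF coordinates, and places them in the frame of the second hop.

**Theorem 1** *Let finitely many $\alpha_l,q_l,b_l\ge0$ satisfy*

$$\sum_l\alpha_l\le\bar\alpha,\qquad \sum_l\alpha_lq_l\le P,\qquad \sum_l\alpha_lb_l(1+q_l)\le Q. \tag{3}$$

*Then SADF achieves $\min(R_1,R_2)$, where*

$$\begin{aligned}R_1&=\rho C(P_s)+\sum_l\alpha_lG(q_l,b_l),\\ R_2&=C\Big(Q-\big(1-\tfrac1M\big)\sum_l\alpha_lb_l\Big)-\sum_l\alpha_lC(b_l/M).\end{aligned}\tag{4}$$

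*Proof:* See Appendix A. ■

In the same variables, the rate of CADF [4] is

$$R_{CADF}=\sum_l\alpha_lC\big(k(b_l)q_l\big)+\min(D_1,D_2), \tag{5}$$

$$\begin{aligned}D_1&=\sum_l\alpha_lC\Big(\frac{p_l}{1+q_l}\Big)+\Big(\rho-\sum_l\alpha_l\Big)C(p_0),\\ D_2&=\sum_l\alpha_lC\Big(\frac{p_l'}{1+b_lq_l+b_l/M}\Big)+\Big(1-\sum_l\alpha_l\Big)C(p_0').\end{aligned}$$

We allow any allocation of the DF powers $p_l$ and $p_l'$ whose bandwidth-weighted totals are at most $P-\sum\alpha_lq_l$ and $Q-\sum\alpha_lb_l(1+q_l)$, respectively. Thus (5) includes AF, DF, bursty AF and their time sharing with power control.

**Proposition 1** *For the same $\alpha_l,q_l,b_l$, we have $R_{CADF}\le\min(R_1,R_2)$.*

*Proof:* By concavity of $C$, the sum $D_1+\sum\alpha_lC(q_l)$ is at most $\rho C(P_s)$. Likewise, $D_2+\sum\alpha_lC(b_lq_l+b_l/M)$ is at most the first term of $R_2$. Finally, $C(bq+b/M)-C(b/M)=C(k(b)q)$. ■

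### B. The Capacity

Let $R^*$ be the best SADF rate with a single band:

$$R^*=\sup_{\alpha,q,b}\ \min\Big\{\rho C(P_s)+\alpha G(q,b),\ \ C\big(Q-(1-\tfrac1M)\alpha b\big)-\alpha C(b/M)\Big\}, \tag{6}$$

subject to $\alpha\le\bar\alpha$, $\alpha q\le P$ and $\alpha b(1+q)\le Q$.

**Theorem 2** *For every $S\ge1$ there is $\epsilon>0$, depending only on $S$, such that $C_s=R^*$ whenever*

$$P_r\le\epsilon\,\rho P_s,\qquad \rho P_s\le\epsilon\,M^2P_r,\qquad \rho P_s\cdot M^2P_r\le S\min(1,\rho)^2. \tag{7}$$

The first two conditions force $M\ge1/\epsilon$. To state the inequality behind the converse, associate with any $X$ and any relay maps the quantities

$$F=E[Y|X],\quad \mathcal E=\|X\|^2,\quad p=\|F\|^2,\quad s=M\|Y-Z-F\|^2,\quad r=h(Y|X)-h(Z).$$

Here $p$ is the coherent energy, while $s$ and $r$ measure the forwarded noise. The relay outputs are independent given $X$, so the Cauchy–Schwarz inequality gives

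$$p+s\le M\sum_m\|f_m(Y_m)\|^2. \tag{8}$$

For multipliers $\theta,\lambda,\mu,\mu'$, define

$$L(q,b)=G(q,b)-\theta C(b/M)-\lambda q-\mu b-\mu'bq.$$

**Theorem 3** *For every $K\ge1$ there are $\delta,c>0$ with the following property. Let $q\le\delta$, $b/M\le\delta$ and $1/K\le bq\le K$. Let $0\le\theta\le1$ and $0\le\mu'\le\mu$. Suppose that $(q,b)$ is a stationary point of $L$ with $\nu=L(q,b)\ge0$.*

*Then $bq\ge3$ and $\lambda>0$. For all $n$ and $N$, every finitely supported or Gaussian $X$, and all relay maps of finite energy,*

$$I(X;Y)-I(X;Y_1)-\theta r-\lambda\mathcal E-\mu s-\mu'p\ \le\ \nu\min(n,N). \tag{9}$$

*Moreover, for all $q',b'\ge0$,*

$$L(q',b')\le\nu-c\,\frac{q'}q\Big[\Big(1-\frac{q'}q\Big)^+\Big]^2. \tag{10}$$

*Proof:* See Appendix B. ■

*Proof of Theorem 2:* Achievability is Theorem 1. For the converse we locate the maximizer of (6) and apply Theorem 3 there. Below, $K$ denotes constants that depend only on $S$.

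Put $\sigma=\sqrt{PQ}$. By (7), both $P$ and $Q/M$ are at most $\sqrt\epsilon\,\sigma$. The choice $\alpha=\sigma/\sqrt S$, $q=P/\alpha$, $b=Q/(\alpha(1+q))$ is feasible. By Proposition 1 it achieves at least $\alpha C(k(b)q)$, which is at least $c_0\sigma$ for small $\epsilon$, where $c_0=C(S/4)/\sqrt S$.

Every feasible point has $R_1\le P/2+\alpha C(bq)$ and $bq\le\sigma^2/\alpha^2$. A point of value at least $c_0\sigma$ therefore has $\alpha C(bq)\ge c_0\sigma/2$. It follows that

$$1/K\le\alpha/\sigma\le K,\qquad 1/K\le bq\le K,\qquad q\le K\sqrt\epsilon,\qquad b/M\le K\sqrt\epsilon.$$

In particular, (6) has a maximizer with $\alpha,q,b>0$.

Write (6) as the maximization of $R$ subject to $R\le R_1$, $R\le R_2$ and the three resource constraints. Decreasing $\alpha$, and decreasing $R$ fast enough, strictly relaxes all five constraints to first order. Hence the Karush–Kuhn–Tucker conditions hold. The multiplier of $R\le R_1$ is positive, because otherwise stationarity in $b$ would contradict $\partial R_2/\partial b<0$.

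Normalize that multiplier to one. Let $\theta,\lambda,\mu',\nu\ge0$ be the multipliers of $R\le R_2$, the source power, the relay power and the bandwidth. Set

$$\pi=Q-(1-\tfrac1M)\alpha b,\qquad \mu''=\theta(1-\tfrac1M)C'(\pi),\qquad \mu=\mu'+\mu''.$$

Stationarity in $q$, $b$ and $\alpha$ reads $\nabla L(q,b)=0$ and $L(q,b)=\nu$. The equation for $b$ gives $\mu b\le\frac12$, so $\theta\le2(1+\pi)/b$. If $\theta>0$, then $R_2=R_1\le K$, which bounds $\pi$. Since $b\ge1/(Kq)$, we get $\theta\le1$ for small $\epsilon$. Thus Theorem 3 applies.

For any code, (8) gives $p+s\le nQ$. The Gaussian entropy bound and the concavity of $C$ give

$$I(X;Y)+r\le nC\Big(\frac{p+s/M}n\Big)\le nC(\pi)-(1-\tfrac1M)C'(\pi)(s-n\alpha b).$$

Add $\theta$ times this inequality to (9), and use $I(X;Y_1)\le n\rho C(P_s)$:

$$\frac{1+\theta}n\,I(X;Y)\le\rho C(P_s)+\lambda P+\mu'Q+\nu\bar\alpha+\theta C(\pi)+\mu''\alpha b. \tag{11}$$

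By complementary slackness, $\lambda P+\mu'Q+\nu\bar\alpha=\alpha[\lambda q+\mu'b(1+q)+L(q,b)]$. The right side of (11) is therefore $R_1+\theta R_2=(1+\theta)R^*$. Fano's inequality completes the proof. ■

### C. The Traditional Coding Schemes

**Corollary 1** *Assume (7), and let $(\alpha,q,b)$ maximize (6). If $\alpha=\rho$, then AF achieves $C_s$. Otherwise the supremum of the CADF rates (5) is strictly below $C_s$. The second case holds whenever $\rho>1$ or $PQ<3\rho^2$.*

*Proof:* Since $\lambda>0$, we have $\alpha q=P$. If $\alpha=\rho$, then $R^*=R_1=\rho C(k(b)q)$, which AF achieves. The last claim follows from $\alpha\le1$ and $3\alpha^2\le\alpha^2bq\le PQ$.

Now let $\alpha<\rho$, and suppose that a sequence of CADF rates tends to $R^*$. Proposition 1 and the calculation leading to (11) give

$$(1+\theta)R_{CADF}\le(1+\theta)R^*-\lambda\Big(P-\sum\alpha_lq_l\Big)-\sum\alpha_l\big(\nu-L(q_l,b_l)\big).$$

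Hence $\sum\alpha_lq_l\to P$. By (10) and Cauchy–Schwarz, also $\sum\alpha_lq_l(q-q_l)^+\to0$. The function $C(x)/x$ is decreasing with slope at least $-\frac14$, so $\limsup\sum\alpha_lC(q_l)\le\alpha C(q)$. Moreover $D_1\le\frac12(P-\sum\alpha_lq_l)\to0$.

Along the sequence, $R_1-R_{CADF}$ is thus eventually bounded below by a positive constant, since $\rho C(P_s)>\alpha C(q)$. Proposition 1 gives $R_2\ge R_{CADF}$. But the same calculation shows $R_1+\theta R_2\le(1+\theta)R^*$, a contradiction. ■

### D. The Minimum Energy per Bit

Let the two hops have power gains $g$ and $h$. We count the energy of the source and of all relays, with no restriction on bandwidth.

**Corollary 2** *There is an absolute constant $M_0$ such that, for $M\ge M_0\max(g/h,h/g)$, the minimum energy per bit is*

$$\ln2\cdot\min_{q,b>0}\ \frac{q/g+b(1+q)/(Mh)}{G(q,b)+q/2},$$

*where the minimum is over points with a positive denominator.*

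*Proof:* Put $m=Mh/g$, and let $\chi$ be the supremum of $[G+q/2]/[q+b(1+q)/m]$. The choice $q=m^{-1/2}$, $b=m^{1/2}$ gives $\chi\ge c_1\sqrt m$ for an absolute $c_1>0$. Any point that does as well satisfies $C(bq)\ge\frac{c_1}2(q\sqrt m+b/\sqrt m)$. So $q\sqrt m$ and $b/\sqrt m$ are bounded above and below, and a maximizer exists.

For large $M_0$, Theorem 3 applies at the maximizer with $\theta=\nu=0$, $\lambda=\chi-\frac12$ and $\mu=\mu'=\chi/m$. Since $I(X;Y_1)\le\mathcal E/2$, it gives $I(X;Y)\le\chi(\mathcal E+(p+s)/m)$. With (8) and Fano's inequality, this is the converse.

For achievability, take $P=\alpha q$ and $Q=\alpha b(1+q)$ in Theorem 1, and let $\alpha\to0$. Then $R_1/\alpha\to G+q/2$. The limit of $R_2/\alpha$ is at least $bq/2$, which is larger because $bq\ge3$ and $q$ is small. ■

## IV. Numerical Results

SADF also improves on CADF in Schein's two-relay setup. Take $M=2$, $\rho=1$ and $P_s=P_r=0.01$. The choice $(\alpha,q,b)=(0.0048,\,0.85,\,4.5)$ is feasible and gives $R_1>0.005365$ and $R_2>0.011$.

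To bound CADF, let $w=0.015$. We claim that

$$2C(k(b)q)\le(1-w)q+wb(1+q).$$

This is immediate if $k=k(b)\le1$. For $1<k<2$ we have

$$\ln(1+kq)-q\le\ln k-1+\frac1k\le\frac{(k-1)^2}{2k}\le\frac{2wk}{2-k}=wb,$$

because $(k-1)^2(2-k)/k^2<0.06$. As $b>1$ here, the claim follows.

Each $D_i$ is at most half of the corresponding DF power. Using $\min(D_1,D_2)\le(1-w)D_1+wD_2$, we obtain $R_{CADF}\le\frac12[(1-w)P+wQ]$.

| Scheme | Rate (nats) |
|---|---|
| DF | $0.004975$ |
| CADF, with any time sharing and power control | at most $0.005225$ |
| SADF | at least $0.005365$ |

## V. Conclusion

Letting the decoded message choose the amplified subspace gives a rate that is never below that of CADF. Under (7) this rate is the capacity. In that regime, no arrangement of AF and DF in fixed bands is optimal unless the amplified signal fills the first hop. It remains open how far beyond (7) the formula holds.

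## Appendix A

### *Proof of Theorem 1*

*The subspace channel:* In dimension $N'$, let the input be a pair $(w,\mathsf U)$. The vector $w$ is white Gaussian, and $\mathsf U$ is an independent, uniformly distributed orthonormal frame. The output is $w+\mathsf U\xi+Z$. Here $\xi$ is Gaussian with independent coordinates, of which $\lfloor\omega_lN'\rfloor$ have variance $v_l$. Choose the variance of $w$ as $\pi-\sum\omega_lv_l\ge0$.

The signal $w+\mathsf U\xi$ is spherically symmetric, and its squared norm divided by $N'$ tends to $\pi$ in $L^1$. It can therefore be coupled to $\mathcal N(0,\pi I)$ with mean square error $o(N')$. By convexity of relative entropy, the output is within relative entropy $o(N')$ of $\mathcal N(0,(1+\pi)I)$. Given the input, the output is Gaussian. The mutual information is thus

$$N'\Big[C(\pi)-\sum\omega_lC(v_l)\Big]+o(N'). \tag{12}$$

*Codebook construction:* Fix a large $n$ and code over many blocks. For each DF message and each block, draw independent pairs $(w_s,\mathsf U_s)$ and $(w_r,\mathsf U_r)$ as above, with frames having $\lfloor\alpha_ln\rfloor$ columns for band $l$. The variance of $w_s$ is $(P-\sum\alpha_lq_l)/\rho$, and that of $w_r$ is $Q-\sum\alpha_lb_l(1+q_l)$. Draw Gaussian AF codewords $\xi$ with variance $q_l$ in band $l$.

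*Encoding:* The source sends $w_s+\mathsf U_s\xi$. Relay $m$ decodes the DF message, treating $\xi$ as noise, and sends

$$\tfrac1M\Big[w_r+\mathsf U_r\operatorname{diag}(\sqrt{b_l})\,\mathsf U_s^T(Y_m-w_s)\Big].$$

All powers are backed off slightly, and a node stays silent if its codeword would exceed its budget. This happens with vanishing probability.

*Decoding:* By (12), the relays can decode at DF rates below $\rho C(P_s)-\sum\alpha_lC(q_l)$, as $n\to\infty$. When they succeed, the destination sees a subspace channel with $v_l=b_lq_l+b_l/M$ and $\pi=Q-(1-\frac1M)\sum\alpha_lb_l$. It can decode at DF rates below $C(\pi)-\sum\alpha_lC(v_l)$. It then subtracts $w_r$, projects on $\mathsf U_r$, and decodes the AF message at rates below $\sum\alpha_lC(k(b_l)q_l)$. Adding the rates gives (4). ■

## Appendix B

### *Proof of Theorem 3*

We compare an arbitrary code with an ideal subspace scheme. The comparison produces a nonnegative defect $\Delta$ and two signed deviations $\ell_1,\ell_2$. We bound the left side of (9) by $\nu\min(n,N)-c\Delta$ plus a linear form in $\ell_1,\ell_2$, and then show that this form is zero.

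Constants in $O(\cdot)$, and constants $c>0$, depend only on $K$. The symbol $o(\Delta)$ denotes $\Delta$ times a factor that tends to zero uniformly as $\delta\to0$. The symbol $\Lambda$ denotes a linear combination of $\ell_1,\ell_2$ whose coefficients depend only on $q,b,M$ and the multipliers, **not on the code or its dimensions**. It may change from line to line.

We use two standard facts about $V^u=X+B^u$, where $B^u\sim\mathcal N(0,I/u)$ is independent of $X$. Write $\Gamma_u=\operatorname{Cov}(X|V^u)$. First, Gaussian integration by parts gives

$$\langle E[\varphi(X)|V^u],\,T(X)B^u\rangle=\langle T(X),\operatorname{Cov}(\varphi(X),X|V^u)\rangle. \tag{13}$$

Second, if $V^u$ is a degraded version of $V^v$ for $u\le v$, then [13], [14]

$$\frac d{du}I(X;V^u)=\frac12E\operatorname{tr}\Gamma_u,\qquad \frac d{dv}E[\Gamma_v|V^u]=-E[\Gamma_v^2|V^u]. \tag{14}$$

**Step 1: Parameters.** Put $a=b/M$, $k=k(b)$ and

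$$u_0=\frac1t=q^{-3/4},\qquad \gamma=\frac q{1+u_0q},\qquad \beta=u_0\gamma,\qquad \kappa=\frac{u_0}k,$$

$$\eta=a-\kappa(1+a),\qquad y=(1-\kappa)^2b\gamma,\qquad \omega=\frac y{1+y}.$$

Each of $t$, $u_0q$, $\beta$, $\kappa$, $\eta$, $t^2b$ and $\kappa^2tb=\kappa(1+a)$ is $o(1)$. Stationarity says

$$\lambda q+\mu'bq=\frac{kq}{2(1+kq)}-\frac q{2(1+q)},\qquad \mu b+\mu'bq=\frac{1}{2(1+a)}\Big[\frac{kq}{1+kq}-\theta a\Big].$$

Hence $\mu'\le\mu=O(q)$, and

$$\lambda q=\tfrac\omega2+o(1),\qquad \mu b=\tfrac\omega2+o(1),\qquad \nu=C(y)-\omega+o(1). \tag{15}$$

The function $C(x)-x/(1+x)$ is negative on $(0,3]$. Since $\nu\ge0$, for small $\delta$ we get $bq\ge3$, $y\ge2$ and $\lambda>0$.

**Step 2: The subspace and the genie.** Let $f=\sum_mf_m$. Given $X$, expand $f(X+z)$ in Hermite polynomials of a standard Gaussian vector $z$ [15]. The constant term is $F$. Write the linear term as $\sqrt b\,Az$, where $A=A(X)$, and let $s_j$ be the mean energy of degree $j$. By Cauchy–Schwarz, $\sum_{j\ge1}s_j\le s$. So $\sum_{j\ge2}s_j\le b\Delta_1$, where $\Delta_1=s/b-\|A\|^2$.

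For $\tau<1$ let $g_\tau(v)=Ef(v+\sqrt{1-\tau}\,z)$. If $B_\tau\sim\mathcal N(0,\tau I)$ is independent of $X$, then

$$g_\tau(X+B_\tau)=F+\sqrt b\,AB_\tau+H_\tau,\qquad \|H_\tau\|^2\le\tau^2b\Delta_1. \tag{16}$$

Given $X$, the remainder $H_\tau$ is orthogonal to all affine functions of $B_\tau$. Using $\nabla g_\tau/\sqrt b$ as an estimator of $A$ gives

$$\|A-E[A|X+B_\tau]\|^2\le\frac1b\sum_{j\ge2}j\tau^{j-1}s_j. \tag{17}$$

Let $U=U(X)$ be a partial isometry nearest to $A$ in Frobenius norm. Put $\Pi=U^TU$ and $D=E\operatorname{rank}U$, and define

$$\Delta_2=\|A-U\|^2,\qquad \ell_1=\langle A-U,U\rangle.$$

With $\zeta=\sum_mZ_m/\sqrt M$, write

$$Y=F+W+\Xi,\qquad W=\sqrt a\,U\zeta+Z.$$

Given $X$, the vector $\Xi$ is centered and independent of $Z$. Direct calculation gives

$$E[\Xi\zeta^T|X]=\sqrt a\,(A-U),\qquad \|\Xi\|^2=a(\Delta_1+\Delta_2). \tag{18}$$

Given $X$, the vector $U^TW/\sqrt b$ has covariance $\Pi/k$. Let $B'$ be conditionally independent Gaussian noise with covariance $tI-\Pi/k$. The genie is

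$$V=X+B,\qquad B=U^TW/\sqrt b+B'.$$

Thus $B\sim\mathcal N(0,tI)$ is independent of $X$, but is correlated with the noise in $Y$. Define

$$\hat X=E[X|V],\qquad \xi=X-\hat X,\qquad \Gamma=\operatorname{Cov}(X|V),\qquad \Omega=(\Gamma/\gamma)^{1/2},$$

$$\Theta=\Omega-\Pi,\qquad e=\hat X-\beta(X+\Pi B),$$

$$\Delta_3=\|\Theta\|^2,\qquad \Delta_4=\|e\|^2/q,\qquad \ell_2=\langle\Theta,\Pi\rangle,\qquad \Delta=\Delta_1+\Delta_2+\Delta_3+\Delta_4.$$

**Step 3: The first hop.** Obtain $V^u$ for $1\le u\le u_0$ by adding an independent Brownian motion to $V$. Put $\gamma_u=q/(1+uq)$, $\beta_u=u\gamma_u$, $m_u=E\operatorname{tr}\Gamma_u$ and $j_u=\langle\Pi,\Gamma_u\rangle$. By (13),

$$\big\|E[X|V^u]-\beta_u(X+\Pi B^u)\big\|^2=(1-\beta_u)^2\mathcal E-(1-2\beta_u)m_u-2\beta_uj_u+\beta_u\gamma_uD. \tag{19}$$

At $u=u_0$ we have $m_u=\gamma(D+2\ell_2+\Delta_3)$ and $0\le m_u-j_u\le\gamma\Delta_3$. Therefore

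$$\mathcal E/q=D+\Lambda+\Delta_3+\Delta_4+o(\Delta),\qquad s/b=D+2\ell_1+\Delta_1+\Delta_2, \tag{20}$$

where the second identity holds by definition.

Fix $u>1$. Let $\bar\Pi=E[\Pi|V^u]$ and $\chi_u=\|\Pi-\bar\Pi\|^2$. For $u\le v\le u_0$, set $z(v)=\langle\bar\Pi,\Gamma_v\rangle-\gamma_vD$. From (14) and $\Gamma_v^2\succeq2\gamma_v\Gamma_v-\gamma_v^2I$ we get $z'\le-2\gamma_vz$. Hence $z(v)/\gamma_v^2$ is nonincreasing. Expanding $\Gamma=\gamma(\Pi+\Theta)^2$ and dropping the term in $\Theta^2$ gives $z(u_0)\ge\gamma(2\ell_2-2\chi_u-\Delta_3)$. Consequently

$$j_u=\gamma_uD+z(u)\ge\gamma_uD+\frac{\gamma_u^2}\gamma(2\ell_2-2\chi_u-\Delta_3).$$

The left side of (19) is nonnegative, so with (20) we obtain

$$m_u\le\gamma_uD+\Lambda+O(q)(\Delta+\chi_u).$$

The map $U\mapsto U^TU$ is 2-Lipschitz on contractions. By (17), $\chi_u\le8\Delta_2+\frac8b\sum_{j\ge2}ju^{1-j}s_j$. For every $j\ge2$ we have $\int_1^{u_0}ju^{1-j}du\le3+2\ln u_0$. Integrating with (14), and using $u_0q=o(1)$, gives

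$$I(X;V)-I(X;Y_1)\le D\,[C(u_0q)-C(q)]+\Lambda+o(\Delta). \tag{21}$$

**Step 4: The forwarded noise.** We have $r\ge I(\Pi\zeta;Y|X)$. Estimate $\Pi\zeta$ by $\sqrt a\,U^T(Y-F)/(1+a)$. By (18), the mean square error is $D/(1+a)+\Lambda+O(a^2\Delta)$. A Gaussian test density of variance $1/(1+a)$ on the range of $\Pi$ then gives

$$r\ge D\,C(a)+\Lambda-o(\Delta). \tag{22}$$

Given $X$, the noise $B$ depends on $Y$ only through $U^TW$. Hence $I(B;Y|X)\le-\frac D2\ln(1-\kappa)$, and

$$h(Y|X,V)\ge h(Z)+r+\tfrac D2\ln(1-\kappa). \tag{23}$$

**Step 5: Linearizing the relays.** Let $B''\sim\mathcal N(0,tI)$ be independent of everything. Put $B_1=B+B''$, $B_2=B-B''$ and $V_i=X+B_i$. The noises $B_1$ and $B_2$ are independent. For $X$ and $Y$, conditioning on $\mathcal V=(V_1,V_2)$ is equivalent to conditioning on $V$.

Let $\bar A=E[A|V_1]$, $\bar U=E[U|V_1]$ and $\tilde U=E[U|V]$. By (17),

$$\|A-\bar A\|^2\le4t\Delta_1,\qquad \|U-\tilde U\|^2\le\|U-\bar U\|^2=O(\Delta).$$

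It follows that $\langle U,\bar A-A\rangle=\langle U-\bar U,\bar A-A\rangle=O(\sqrt t\,\Delta)$. Since $\tilde U\Omega-U=(\tilde U-U)\Pi+\tilde U\Theta$, we also have

$$\|\tilde U\Omega-U\|^2=O(\Delta). \tag{24}$$

Applying (16) to $B_2$ gives

$$F=g_{2t}(V_2)-\sqrt b\,\bar AV_2+\sqrt b\,\bar AX+\Psi_0,\qquad \Psi_0=\sqrt b\,(\bar A-A)B_2-H_{2t}. \tag{25}$$

Here $E[\Psi_0|X,B_1]=0$ and $\|\Psi_0\|^2\le12t^2b\Delta_1=o(\Delta)$. Also $\langle UB,\Psi_0\rangle=t\sqrt b\,\langle U,\bar A-A\rangle$.

**Lemma 1** *If $E[\Psi|X]=0$, then $\langle\tilde U\xi,\Psi\rangle=-\beta\langle UB,\Psi\rangle+O(\sqrt{q\Delta}\,\|\Psi\|)$.*

*Proof:* Let $w=\tilde U\xi+\beta UB$, which is a function of $(X,B)$. Both $\tilde U$ and $\bar U$ are functions of $\mathcal V$, so

$$\|(\tilde U-\bar U)\xi\|^2=\gamma\|(\tilde U-\bar U)\Omega\|^2=O(q\Delta).$$

Next, $\xi=(1-\beta)X-\frac\beta2\Pi(B_1+B_2)-e$. Both $\|\bar Ue\|^2$ and $\beta^2\|(\bar U\Pi-U)B_2\|^2$ are $O(q\Delta)$. So $w$ is within $O(\sqrt{q\Delta})$ of a function of $(X,B_1)$.

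The maximal correlation of $B$ and $B_1$ is $1/\sqrt2$ [15]. Therefore

$$\|w-E[w|X]\|^2\le2\|w-E[w|X,B_1]\|^2=O(q\Delta).$$

Cauchy–Schwarz completes the proof. ■

Since $\beta t=\gamma$ and $b\gamma=O(1)$, Lemma 1 gives in particular

$$\gamma^{-1/2}\langle\tilde U\xi,\Psi_0\rangle=o(\Delta). \tag{26}$$

We will also use the decomposition

$$\bar A\Omega-U=\big[(\bar A-U)\Pi+U\Theta\big]+(\bar A-U)\Theta. \tag{27}$$

The bracket has squared norm $O(\Delta)$, and the last term has $\|\cdot\|_*=O(\Delta)$. Moreover $\langle\bar A\Omega-U,U\rangle=\ell_1+\ell_2+O(\Delta)$.

**Step 6: The second hop.** Let $W'=W-\kappa\sqrt b\,UB$. Given $X$, this vector is Gaussian, is independent of $\mathcal V$, and has covariance $I+\eta UU^T$. By (16) for $B$ and by (25), we can write $Y=\varphi(\mathcal V)+Y_0+\Psi$, where

$$Y_0=(1-\kappa)\sqrt b\,\bar A\xi+W',\qquad \Psi=(1-\kappa)\Psi_0+\Xi-\kappa\sqrt b\,(A-U)B-\kappa H_t.$$

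We have $E[\Psi|X]=0$ and, by Step 1, $\|\Psi\|^2=o(\Delta)$. Given $\mathcal V$, the vector $Y_0$ is centered with covariance

$$\Sigma=I+\eta\,E[UU^T|V]+TT^T,\qquad T=\sqrt y\,\bar A\Omega.$$

Using the test density $\mathcal N(\varphi(\mathcal V),\Sigma)$ and $\Sigma\succeq I/2$, we get

$$h(Y|V)-h(Z)\le\tfrac12E\ln\det\Sigma+\langle\Sigma^{-1}Y_0,\Psi\rangle+o(\Delta). \tag{28}$$

We compare $\Sigma$ with $\Sigma_0=I+(\eta+y)UU^T$. Consider

$$\mathcal M=\begin{pmatrix}I+\eta E[UU^T|V]&T\\-T^T&I\end{pmatrix},$$

and let $\mathcal M_0$ be the same matrix with $UU^T$ and $\sqrt y\,U$ in place of $E[UU^T|V]$ and $T$. Their symmetric parts are at least $I/2$, so their inverses have operator norm at most 2. The first block row of $\mathcal M^{-1}$ is $(\Sigma^{-1},-\Sigma^{-1}T)$.

By (27), $\mathcal P=\mathcal M-\mathcal M_0$ splits as $\mathcal P_1+\mathcal P_2$ with $\|\mathcal P_1\|^2+\|\mathcal P_2\|_*=O(\Delta)$. The difference $\mathcal D=\mathcal M^{-1}-\mathcal M_0^{-1}=-\mathcal M^{-1}\mathcal P\mathcal M_0^{-1}$ has operator norm at most 4. Thus $\|\mathcal D\|^2\le4\|\mathcal D\|\|\mathcal P_1\|+16\|\mathcal P_2\|_*$, which gives $\|\mathcal D\|^2=O(\Delta)$. With $c_2=\sqrt y/(1+\eta+y)$, this means

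$$\|\Sigma^{-1}-\Sigma_0^{-1}\|^2+\|\Sigma^{-1}T-c_2U\|^2=O(\Delta). \tag{29}$$

*The cross term in (28).* By (24) and (29), $\Sigma^{-1}Y_0$ is within $O(\sqrt\Delta)$ of $c_2\gamma^{-1/2}\tilde U\xi+\Sigma_0^{-1}W'$. We pair these two vectors with the parts of $\Psi$.

- The vector $\Sigma_0^{-1}W'$ is correlated only with $\Xi$. By (18), this contributes a multiple of $\ell_1$.
- The pairing of $\gamma^{-1/2}\tilde U\xi$ with $\Psi_0$ is $o(\Delta)$, by (26).
- Lemma 1 handles the remaining parts, because $\langle UB,\Xi\rangle=a\ell_1/\sqrt b$, $\langle UB,(A-U)B\rangle=t\ell_1$ and $\langle UB,H_t\rangle=0$.

Hence the cross term is $\Lambda+o(\Delta)$.

*The determinant in (28).* The derivative of $E\ln\det\Sigma$ with respect to $\eta$, with $T$ fixed, is $\langle\Sigma^{-1},UU^T\rangle$. Write

$$\mathcal D=-\mathcal M_0^{-1}\mathcal P\mathcal M_0^{-1}-\mathcal D\mathcal P\mathcal M_0^{-1}.$$

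The second term has $\|\cdot\|_*=O(\Delta)$. The first contributes a combination, with bounded coefficients depending only on $\eta$ and $y$, of $\langle\bar A\Omega-U,U\rangle$ and $\|UU^T-E[UU^T|V]\|^2=O(\Delta)$. So the derivative is $D/(1+\eta+y)+\Lambda+O(\Delta)$. The same holds at every value between $0$ and $\eta$. Integrating, and using $\eta=o(1)$, gives

$$E\ln\det\Sigma=E\ln\det(I+TT^T)+D\ln\frac{1+\eta+y}{1+y}+\Lambda+o(\Delta).$$

Now use $I(X;Y)\le I(X;V)+h(Y|V)-h(Y|X,V)$ with (21), (22), (23) and (28). Since $1+\eta+y=(1-\kappa)(1+a)(1+kq)/(1+u_0q)$, the result is

$$\begin{aligned}I(X;Y)-I(X;Y_1)-\theta r\le{}&\tfrac12E\ln\det(I+TT^T)\\&+D\,[G(q,b)-\theta C(a)-C(y)]+\Lambda+o(\Delta).\end{aligned}\tag{30}$$

**Step 7: The coherent energy.** Let $\hat F=E[F|V]$. Put $\xi_0=(\Gamma^{1/2})^\dagger\xi$, whose conditional covariance is a projection, and $\tilde T=E[F\xi_0^T|V]$. Then $\operatorname{Cov}(F,X|V)=\tilde T\Gamma^{1/2}$, and Bessel's inequality gives $\|F-\hat F\|\ge\|\tilde T\|$.

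By (25), $\tilde T=\sqrt{b\gamma}\,\bar A\Omega+T''$, where $T''=E[\Psi_0\xi_0^T|\mathcal V]$ and $\|T''\|\le\|\Psi_0\|$. By (24) and (26),

$$\langle U,T''\rangle=\langle\tilde U\Omega,T''\rangle+o(\Delta)=\gamma^{-1/2}\langle\tilde U\xi,\Psi_0\rangle+o(\Delta)=o(\Delta).$$

Writing $\tilde T=\sqrt{b\gamma}\,(U+T')$, we therefore have $\langle U,T'\rangle=\Lambda+O(\Delta)$. Expand $\|\hat F-\beta(F+\sqrt b\,UB)\|^2\ge0$ using (13):

$$(1-\beta)^2p\ge b\gamma\Big[(1-2\beta)\|U+T'\|^2+2\beta\langle U+U\Theta,\,U+T'\rangle-\beta D\Big].$$

Since $(1-2\beta)\|T'\|^2+2\beta\langle U\Theta,T'\rangle\ge-O(\Delta)$, we obtain

$$p\ge bq\,D+\Lambda-O(\Delta). \tag{31}$$

**Step 8: A matrix inequality.**

**Lemma 2** *For any matrix $\bar A$ and any $\Omega\succeq0$, there is a partial isometry $J$ such that*

$$\begin{aligned}&\tfrac12\ln\det(I+y\bar A\Omega^2\bar A^T)-\tfrac\omega2\big(|\bar A|^2+|\Omega|^2\big)\\&\qquad\le(C(y)-\omega)\operatorname{rank}J-c\big(|\bar A-J|^2+|\Omega-J^TJ|^2\big).\end{aligned}$$

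*Proof:* Take a singular value decomposition $\bar A\Omega=\sum\sigma_iu_iv_i^T$ with $\sigma_i>0$. Let $J_0=\sum u_iv_i^T$ and $J=\sum_{\sigma_i>1/y}u_iv_i^T$. The left side equals $\sum\phi(\sigma_i)-\frac\omega2d_0$, where $\phi(\sigma)=C(y\sigma^2)-\omega\sigma$ and

$$d_0=|\bar A|^2+|\Omega|^2-2\sum\sigma_i=|\bar A-J_0\Omega|^2+|(I-J_0^TJ_0)\Omega|^2.$$

We have $\phi'(\sigma)=-\omega(\sigma-1)(y\sigma-1)/(1+y\sigma^2)$ and $2\le y=O(1)$. Hence $\phi(\sigma)\le-c\sigma$ for $\sigma\le1/y$, and $\phi(\sigma)\le\phi(1)-c(\sqrt\sigma-1)^2$ for $\sigma>1/y$. With $\mathsf S=\sum\sigma_iv_iv_i^T$, this gives

$$\sum\phi(\sigma_i)\le\phi(1)\operatorname{rank}J-c\,|\mathsf S^{1/2}-J^TJ|^2.$$

Next, $\mathsf S-\Omega^2=\mathsf E\Omega$, where $\mathsf E=J_0^T\bar A-\Omega$ satisfies $|\mathsf E|^2\le d_0$. Let $v$ and $w$ be unit eigenvectors of $\mathsf S$ and $\Omega$, with eigenvalues $\sigma$ and $x$. Then $(\sigma-x^2)v^Tw=x\,v^T\mathsf Ew$, so $|(\sqrt\sigma-x)v^Tw|\le|v^T\mathsf Ew|$. Summing squares over eigenbases gives $|\mathsf S^{1/2}-\Omega|^2\le d_0$.

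Finally, $|\bar A-J|\le|\bar A-J_0\Omega|+|\Omega-J^TJ|$. The lemma follows from the triangle inequality. ■

**Step 9: Conclusion.** Let $\Phi$ be the left side of (9), and put $\nu'=C(y)-\omega$. We have $\|\bar A\|^2\le\|A\|^2=D+2\ell_1+\Delta_2$ and $\|\Omega\|^2=D+2\ell_2+\Delta_3$. So (15) and (20) give

$$\lambda\mathcal E+\mu s\ge(\lambda q+\mu b-\omega)D+\tfrac\omega2\big(\|\bar A\|^2+\|\Omega\|^2+\Delta_1+\Delta_4\big)+\Lambda-o(\Delta).$$

Combine this with (30), (31), $\mu'=O(q)$ and Lemma 2. With $d=E\operatorname{rank}J$ and $\Delta'=\|\bar A-J\|^2+\|\Omega-J^TJ\|^2$, we obtain

$$\Phi\le\nu d+(\nu-\nu')(D-d)-c(\Delta'+\Delta_1+\Delta_4)+\Lambda+o(\Delta).$$

Since $U$ is a partial isometry nearest to $A$, both $\Delta_2$ and $\|J-U\|^2$ are at most $4\|A-J\|^2\le8\Delta'+o(\Delta)$. It follows that $\Delta_3\le O(\Delta')+o(\Delta)$. Comparing singular values gives $|D-d|\le\|J-U\|^2$. Moreover $\nu-\nu'=o(1)$, $\nu\ge0$ and $d\le\min(n,N)$. For small $\delta$, therefore,

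$$\Phi\le\nu\min(n,N)-c\Delta+\lambda_1\ell_1+\lambda_2\ell_2, \tag{32}$$

where $\lambda_1$ and $\lambda_2$ do not depend on the code.

To identify them, apply (32) with $n=N=1$, $X\sim\mathcal N(0,q')$ and $f_m(v)=\sqrt{b'}\,v/M$. Then $\Phi=L(q',b')$. Put $\gamma'=q'/(1+u_0q')$. For $(q',b')$ near $(q,b)$ we have $U=1$ and

$$\ell_1=\sqrt{b'/b}-1,\qquad \ell_2=\sqrt{\gamma'/\gamma}-1.$$

These are smooth local coordinates. By stationarity, $\Phi-\nu$ is of second order in them. Since they take both signs independently, (32) forces $\lambda_1=\lambda_2=0$. This proves (9).

For general $q',b'\ge0$, the same example has $\Delta\ge\Delta_3\ge\min\{\gamma'/\gamma,\,(\sqrt{\gamma'/\gamma}-1)^2\}$. If $q'\le q$, then $\gamma'/\gamma\ge q'/q$ and $1-\sqrt{\gamma'/\gamma}\ge\frac14(1-q'/q)$. Hence (32) gives (10). ■

## References

[1] B. Schein and R. Gallager, "The Gaussian parallel relay network," *Proc. IEEE ISIT*, 2000; B. Schein, Ph.D. thesis, MIT, 2001.

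[2] M. Gastpar and M. Vetterli, "On the capacity of large Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2005.

[3] Y. Kochman, A. Khina, U. Erez and R. Zamir, "Rematch and forward for parallel relay networks," *Proc. IEEE ISIT*, 2008.

[4] S. S. Changiz Rezaei, S. Oveis Gharan and A. K. Khandani, "A new achievable rate for the Gaussian parallel relay channel," *Proc. IEEE ISIT*, 2009.

[5] U. Niesen and S. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813.

[6] B. Chern and A. Özgür, "Achieving the capacity of the N-relay Gaussian diamond network within log N bits," arXiv:1207.5660.

[7] R. Kolte, U. Niesen and P. Gupta, "Energy-efficient communication over the unsynchronized Gaussian diamond network," arXiv:1401.1711.

[8] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," arXiv:1606.01374.

[9] D. Gündüz, Y. Liu and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034.

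[10] F. Parvaresh and R. Etkin, "Using superposition codebooks and partial decode and forward in low SNR parallel relay networks," arXiv:1205.3225.

[11] B. Hochwald and T. Marzetta, "Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading," *IEEE Trans. Inf. Theory*, 2000.

[12] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[13] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[14] M. Payaró and D. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
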